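# Sharp Constants for Clustering From Inconsistent Feedback With Unknown, Asymmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must recover a partition of $n$ items into $k$ clusters, with confidence $1-\delta$, by repeatedly asking whether two items are together. Each answer is an independent coin with bias $p$ if they are and $q<p$ if they are not. The learner knows none of $k$, $p$ and $q$. The bounds of Gupta, Staar and de Sainte Marie (2024) for this problem leave gaps in $k$, in $\ln n$, and in the dependence on $p$ and $q$. We close these gaps as $n\to\infty$ and $\delta\to0$, under mild growth conditions that let every parameter vary with $n$. For sparse or weak oracles, meaning $(p-q)/(1-q)\to0$, the minimax expected number of queries is
$$(1+o(1))\left[\frac{n(k-1)}{d(q,p)}+\frac{n\ln(n/\delta)}{2\,d(p,q)}\right],$$
where $d$ is the binary Kullback–Leibler divergence. For general $p$ and $q$ we give explicit bounds whose ratio is below $3/2$. They agree to first order for every bounded $k$ and in several other regimes. The lower bound rests on a potential function built from polynomial interpolation with multiplicities.

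## 1 INTRODUCTION

We study clustering with an *inconsistent* same-cluster oracle. Asked about two items, the oracle says "yes" with probability $p$ if they share a cluster and with probability $q<p$ otherwise. It uses fresh randomness every time, so repeating a question is informative. Crowd workers and repeated laboratory assays are typical examples. Neither need make its two kinds of error equally often, and an assay may return a positive result only rarely, even on a true pair.

Gupta et al. (2024) solved this problem without knowledge of $k$, $p$ or $q$. When all clusters have at least two items, their algorithm uses, with probability $1-\delta$,
$$O\left(\frac{nk}{(p-q)^2}\ln\frac{n^2k^2}{\delta(p-q)^2}\right)\tag{1}$$
queries. Their lower bound on the expected number of queries is
$$\frac{n}{2\max\{d(p,q),\,d(q,p)/(k-1)\}}\ln\frac1{2.4\delta}.\tag{2}$$
They point out two gaps. The bounds drift apart when $p$ and $q$ depend on $n$, for which they test a remedy empirically. Also, (2) usually lacks a factor of $k$. We resolve both issues and find the leading constant.

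**Contributions and Results:**

**1)** In Section 3, we show that an algorithm with small error must spend at least about $n(k-1)/d(q,p)$ queries on pairs from *different* clusters. The bound is non-asymptotic and holds even if $k$, $p$ and $q$ are known. We then show that this cost adds to the cost of confirming the assignments.

**2)** In Section 4, we give an algorithm, `LeaderCluster`, that needs no knowledge of $k$, $p$ or $q$ and allows singleton clusters.

**3)** In Section 5, we show that its expected cost is at most a constant times (1) wherever (1) applies. Our main result, Theorem 5.3, shows that it asymptotically matches our lower bound within a factor of $3/2$. The match is exact for sparse oracles, weak oracles, nearly one-sided oracles, infinitely many curves of fixed $(p,q)$, and every bounded $k$.

**Related Work:** Davidson et al. (2014) treated known symmetric noise. Chen et al. (2023) allowed unknown error rates below $1/2$ and obtained bounds of order $nk$ up to logarithms. Yun and Proutiere (2014) allowed $p$ and $q$ to vary with $n$. For fixed $k$, they found the order of the budget needed to misclassify a vanishing fraction of the items.

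The closest recent work is Teo et al. (2026). For a fixed instance with $q<1/2<p$, they characterize the coefficient of $\ln(1/\delta)$ as $\delta\to0$ by a sup-inf problem. Their result is instance-wise and ours is minimax. The terms of order $nk$ and $n\ln n$, which dominate at moderate confidence, vanish in their limit.

For oracles whose answers persist, Mazumdar and Saha (2017) proved a lower bound of order $nk$. Xia and Huang (2022) reached order $n(k+\ln n)/(p-q)^2$, plus an additive term, under symmetric noise. Thus the additive form $k+\ln n$ and the separation of search from confirmation have precedents. To our knowledge, the constant of the $nk$ term and the sharp dependence on unknown asymmetric noise are new.

Our search rule always queries the most likely candidate. It goes back to Feldman (1962); see also Chandrasekaran and Karp (2014). The rate $1/d(q,p)$ appears in the search for a *single* atypical coin (Malloy et al., 2013). The difficulty here is to show that $n$ searches cannot help each other. Our tools for this are classical: Hilbert functions (used in complexity theory by Smolensky, 1993), vanishing with multiplicity on grids (Ball and Serra, 2009; Dvir et al., 2013), and restriction to a hyperplane as in the Horace method (Hirschowitz, 1985). Confirmation costs of order $\ln(n/\delta)$ per item are familiar from noisy computation (Feige et al., 1994; Gu et al., 2025).

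## 2 PROBLEM SETTING

**Definition 2.1** (Instance)**.** *An instance consists of a partition of $[n]$ into $k$ non-empty clusters, with $2\le k\le n-1$, and numbers $0\le q<p\le1$. A pair of items is* internal *if it lies in one cluster and* crossing *otherwise. Each query of a pair returns an independent Bernoulli variable, with mean $p$ for internal pairs and $q$ for crossing pairs.*

We exclude $k=1$ and $k=n$ because all pairs then behave alike.

**Definition 2.2** ($\delta$-PAC algorithm)**.** *An algorithm is $\delta$-PAC if, on every instance, it stops almost surely and returns the partition with probability at least $1-\delta$.*

Write $\tau=\tau_=+\tau_{\ne}$ for the number of queries, split into internal and crossing ones. Given $(n,k,p,q,\delta)$, let $T^*$ be the infimum over $\delta$-PAC algorithms of the maximum of $\mathrm E[\tau]$ over partitions into $k$ clusters.

Let $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ and $H(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. We abbreviate
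$$d_1=d(p,q),\quad d_0=d(q,p),\quad H=H(p,q),\quad u=\ln\frac pq,\quad h=\ln\frac{1-q}{1-p},\quad L=\ln\frac n\delta .$$
Statements involving $d_0$, $d_1$, $u$ or $h$ assume $0<q<p<1$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The constant $C_\epsilon$ depends only on $\epsilon$.

For $\lambda>0$, put
$$\kappa(\lambda)=\frac\lambda2\cdot\frac{1+e^{-\lambda}}{1-e^{-\lambda}} .$$
This function is increasing, and $\max\{1,\lambda/2\}\le\kappa(\lambda)\le1+\lambda/2$. Let $\ln_\lambda$ be the piecewise linear interpolation of $\ln$ at the points $e^{j\lambda}$, $j\in\mathbb Z$, and put
$$d_0^\lambda=-q\ln_\lambda(e^u)-(1-q)\ln_\lambda(e^{-h})\ \ge\ d_0 .$$
Our bounds are $N(R_-)$ and $N(R_+)$, where
$$R_-=\max\left\{\frac1{d_0},\frac{\kappa(h)}{d_0^h}\right\},\qquad R_+=\frac{\kappa(h)}{d_0},\qquad w=\min\left\{\frac1{2d_1},\frac{k-1}{d_0}\right\},$$
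$$N(R)=n(k-1)R+w\,n\ln n+\frac{n\ln(1/\delta)}{2d_1}.$$

In asymptotic statements $n\to\infty$, and $k,p,q,\delta$ are any functions of $n$ satisfying
$$\delta\to0,\qquad k\min\{L,\,k\ln n\}=o(n),\qquad u+h=o(\ln n),\qquad \ln\ln\frac{16}H\le\sqrt n.\tag{3}$$
The third condition restricts only the odds ratio. The probabilities $p$ and $q$ themselves may be exponentially small.

## 3 LOWER BOUND

A learner pays to *find* the cluster of each item and then to *confirm* it. Bound (2) measures only part of the second cost. We begin with the first.

Place two fixed *anchor* items in each cluster. Give the other $m=n-2k$ items, called *free*, independent uniform labels $\sigma\in[k]^m$. We call this the *uniform prior*.

**Theorem 3.1** (Cost of searching)**.** *Let $n>2k$. Suppose that, for every $\sigma$, an algorithm stops almost surely and errs with probability at most $\delta$. Under the uniform prior,*
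$$\mathrm E[\tau_{\ne}]\ \ge\ \Big(1-2\delta\big(3+\ln\tfrac1\delta\big)\Big)(n-2k)(k-1)R_- .$$

A query between two unplaced items is informative about both, and such queries make the labels dependent under the posterior. Treating each item separately would count every query twice. We instead define a potential on the whole posterior.

Regard $[k]^m$ as a grid in $\mathbb R^m$, and consider polynomials that vanish at each point to an order that grows with its posterior probability. The potential measures how far these conditions are from being independent on low-degree polynomials. It is large on the uniform grid and zero at a single point. Every query asks whether $\sigma$ lies on a hyperplane. Dividing by the equation of that hyperplane shows that the expected drop in potential is at most a fixed multiple of the probability that the pair is crossing.

Adding a change-of-measure bound for the cost of confirmation gives the following. Both theorems are proved in Appendix B.

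**Theorem 3.2** (Lower bound)**.** *Under (3), $T^*\ge(1-o(1))N(R_-)$. If $d_0\le2(k-1)d_1$, this holds even for algorithms that are told $k$, $p$ and $q$ and are promised that all clusters have at least two items.*

## 4 ALGORITHMS

Fix $\epsilon\in(0,1/12]$ and set
$$g=\lceil1/\epsilon\rceil,\qquad\alpha=g^{-3},\qquad B=\ln(n/\alpha).$$
A *run* with confidence parameter $\delta'$ estimates $p$ and $q$, builds a candidate partition, and verifies it. Every subroutine call uses fresh queries.

### 4.1 `Calibrate` for Unknown $p$ and $q$

We look for one internal and one crossing pair by halving, as in median elimination (Even-Dar et al., 2006). Round $j=1,2,\dots$ uses $t=2^j$ and proceeds as follows.

1. List the $n-1$ pairs $\{1,i\}$ and $n$ independent uniformly random pairs.
2. In stages $s=1,2,\dots$, query each surviving entry $st$ times. Keep the half, rounded up, with the most ones in that stage. Call the last survivor $e_1$. Repeat from the full list, keeping the fewest ones, to get $e_0$.
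3. Query $e_1$ and $e_0$ another $nt$ times each, obtaining means $\hat p$ and $\hat q$. Let $\omega_j=\sqrt{\ln(8j^2/\delta')/(nt)}$.
4. If $\hat p>\hat q$ and $\sqrt{H(\hat p,\hat q)}\ge26n^{1/4}\omega_j$, stop and return
$$\tilde p=\min\{x:H(x,\hat p)\le\omega_j^2\},\qquad\tilde q=\max\{x:H(x,\hat q)\le\omega_j^2\}.$$

The output satisfies $0<\tilde q<\tilde p<1$. A tilde marks a quantity computed from $(\tilde p,\tilde q)$.

### 4.2 `Sort` for Finding Clusters

The *score* of a pair starts at $0$. It gains $\tilde u$ for each answer $1$ and loses $\tilde h$ for each answer $0$.

`Test`$(e;A_1,A_0)$ is the sequential test of Wald (1947). It queries $e$ until the score is at least $A_1$ (accept) or at most $-A_0$ (reject).

`Search`$(i;\zeta)$ compares item $i$ with the $K$ current *representatives*. It draws a uniformly random priority order to break ties. It then repeatedly queries $i$ against the representative with the highest score. It returns that representative once its score reaches $\ln(K^3/\zeta)$. It returns "new" if $K=0$ or once all scores are at most $-B$.

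`Sort`$(S;\zeta)$ starts with no representatives and calls `Search` on each item of $S$ in turn. The item joins the returned representative, or becomes a representative if the result is "new".

`CheckedSort` is `Sort`$([n];\alpha)$ with one addition. When `Search` returns $a$ for item $i$, it runs `Test`$(\{i,b\};\ln(K^3/\alpha),B)$ for every other representative $b$. If any test accepts, it starts item $i$ again.

### 4.3 `LeaderCluster`

Confirming each item against a representative would lose a factor of two. We therefore test all pairs inside small blocks, where each answer supports two items.

**Algorithm 1** One run with confidence parameter $\delta'$

1. Call `Calibrate`.
2. Call `Sort`$([n];\alpha)$, obtaining $\hat k$ rough groups.
3. Build a candidate partition.
   - **(a)** If $(\hat k-1)/\tilde d_0<1/(2\tilde d_1)$, use the output of `CheckedSort`.
   - **(b)** Otherwise, cut each rough group into blocks of $g$ items, leaving fewer than $g$ over. A block *passes* if `Test`$(e;B/(g-1),\ln(1/\alpha))$ accepts on all its pairs. Let $S$ contain one item from each passed block and all items outside passed blocks. Call `Sort`$(S;\alpha/n)$, and let each passed block follow its chosen item.
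4. Let $A=\ln(1/\delta')$. Cut each candidate cluster into blocks of $g$ items and fewer than $g$ single items. The *delegates* are the single items and one item per block. Choose one delegate in each cluster as its *head*. Run
   - `Test`$(e;A/(g-1),\infty)$ on all pairs within blocks,
   - `Test`$(e;A,\infty)$ between each head and the other delegates of its cluster,
   - `Test`$(e;\infty,A)$ on all pairs of heads.
5. If all these tests end, return the candidate.

A run with a wrong candidate may never end. `LeaderCluster` therefore interleaves independent runs, a device also used by Chen and Li (2015). Run $j=1,2,\dots$ uses $\delta_j=\alpha\delta2^{-j}$. Time step $t$ goes to run $j$ when $g^{j-1}$ is the largest power of $g$ dividing $t$. The first partition returned is the output.

## 5 ANALYSIS

**Correctness:** Only Steps 1 and 4 affect the probability of a wrong output. A wrong candidate contains at least one false claim, and it is enough to catch that one. Step 4 therefore needs no union bound over items.

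**Theorem 5.1** (Correctness)**.** `LeaderCluster` *is $\delta$-PAC.*

**Sample Complexity:** Steps 2, 3 and 4 account for the three terms of $N(R_+)$, in that order. The remaining costs are bounded in terms of
$$\mathcal E=\frac1H\left(n+(k^2+\sqrt n)L+\sqrt n\,\ln\ln\frac{16}H\right).$$

**Theorem 5.2** (Sample complexity)**.** *On every instance with $k\le n/2$,* `LeaderCluster` *satisfies:*

*(a) $\mathrm E[\tau]\le C_\epsilon\big(n(k+L)/H+\mathcal E\big)$.*

*(b) If $u+h\le\epsilon\ln n$, then $\mathrm E[\tau]\le(1+C\epsilon)N(R_+)+C_\epsilon\mathcal E$.*

Since $H\ge(p-q)^2/4$, bound (a) with $\epsilon=1/12$ is at most a constant times (1). Bound (b) gives our main result. The proofs are in Appendices C and D.

**Theorem 5.3** (Minimax sample complexity)**.** *Under (3),*
$$(1-o(1))N(R_-)\le T^*\le(1+o(1))N(R_+),\qquad\text{and}\qquad N(R_+)<\tfrac32N(R_-).$$
*Moreover, $T^*=(1+o(1))N(R_+)$ in each of the following cases.*

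1. *$(p-q)/(1-q)\to0$. In this case*
$$T^*=(1+o(1))\left[\frac{n(k-1)}{d(q,p)}+\frac{n\ln(n/\delta)}{2\,d(p,q)}\right].$$
2. *$p/q\to\infty$ or $(1-q)/(1-p)\to\infty$.*
3. *$p/q$ is an integer power of $(1-q)/(1-p)$.*
4. *$k(1+u)=o(L)$. This includes every bounded $k$.*

**Remark 5.1** (Sparse oracles)**.** Gupta et al. (2024) illustrate their gap with $p=2\ln n/n$ and $q=\ln n/n$, where (1) has order $n^3kL/\ln^2n$. Case 1 gives
$$T^*=(1+o(1))\frac{n^2}{\ln n}\left[\frac{k-1}{1-\ln2}+\frac{L}{4\ln2-2}\right].$$

**Remark 5.2** (The price of ignorance)**.** Gupta et al. (2024, Remark 4.2) estimate that not knowing $p$ and $q$ costs their method a factor of four. Suppose $d_0\le2(k-1)d_1$, which holds for large $n$ in Case 1. Then in all four cases, Theorem 3.2 shows that knowing $k$, $p$ and $q$ saves nothing to first order.

## 6 CONCLUSION

The two divergences between the answer distributions play separate roles. For sparse and weak oracles, $d(q,p)$ sets the exact price of finding an item's cluster, and $d(p,q)$ sets the exact price of confirming it. One gap remains within (3). When $k$ has order at least $\ln(n/\delta)$ and the oracle falls outside Cases 1–3, we determine the coefficient of $nk$ only within a factor of $3/2$. Sharp constants when $k$ is comparable to $n$, or when the odds ratio is polynomial in $n$, are also open.

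# Supplementary Material

## A ADDITIONAL DETAILS REGARDING THE CONSTANTS

Write $\Delta=p-q$ and $v=\min\{p,1-q\}\ge\Delta$.

**Lemma A.1.**

1. *$\Delta^2/(4v)\le H\le2\Delta^2/v$.*
2. *$d_0,d_1\ge H$. Also $d_0\asymp(1+h)H$, $d_1\asymp(1+u)H$ and $R_+\asymp1/H$.*
3. *$d_0\le e^hd_1$.*
4. *Let $\eta\le1/4$, $\tilde q\in[q,q+\eta\Delta]$ and $\tilde p\in[p-\eta\Delta,p]$. Then $H/32\le\tilde H\le H$, $\tilde h\le h$, and $\tilde d_i\ge(1-2\eta)^2d_i/(1+\eta e^{u+h})$ for $i=0,1$.*

*Proof.* (1) The first summand of $H$ equals $\Delta^2/(\sqrt p+\sqrt q)^2$, which lies in $[\Delta^2/(4p),\Delta^2/p]$. The second satisfies the same bounds with $1-q$ in place of $p$.

(2) By Jensen's inequality, $d_0\ge-2\ln(1-H/2)\ge H$. We have $qu\le\Delta\le1-q$ and $H\le2\Delta$. So for $h\ge2$,
$$d_0=(1-q)h-qu\ge(1-q)(h-1)\ge(h-1)H/2 .$$
For the upper bound, let $\varphi(x)=x\ln x-x+1$, so that $d_0=p\varphi(e^{-u})+(1-p)\varphi(e^h)$. The ratio of $\varphi(x)$ to $(1+\max\{\ln x,0\})(\sqrt x-1)^2$ is bounded, since it has finite limits at $0$, $1$ and $\infty$. Hence $d_0\le C(1+h)H$. The substitution $(p,q)\mapsto(1-q,1-p)$ gives the claims for $d_1$. Finally, $\kappa(h)\asymp1+h$.

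(3) We use
$$d_1=\int_q^p\frac{p-x}{x(1-x)}\,dx,\qquad d_0=\int_q^p\frac{x-q}{x(1-x)}\,dx .$$
Since $1/x$ decreases, $(1-p)d_0\le\int_q^p\frac{x-q}x\,dx\le\int_q^p\frac{p-x}x\,dx\le(1-q)d_1$.

(4) The upper bounds follow from $[\tilde q,\tilde p]\subseteq[q,p]$. The lower bound on $\tilde H$ follows from part 1, as $\tilde\Delta\ge\Delta/2$ and $\tilde v\le v$. The increasing affine map $x\mapsto\tilde x$ from $[q,p]$ onto $[\tilde q,\tilde p]$ has slope at least $1-2\eta$. It satisfies $|\tilde x-x|\le\eta\Delta\le\eta\min\{xe^u,(1-x)e^h\}$. Thus $\tilde x(1-\tilde x)\le(1+\eta e^{u+h})x(1-x)$. Substitute this in the integrals. □

**Lemma A.2.** *Let $\theta=1-e^{-h}=\Delta/(1-q)$. Then*
$$1\le\frac{R_+}{R_-}\le\min\left\{\kappa(h),\ \Big(\frac1\theta-\frac1h\Big)^{-1},\ \Big(1-\frac u{e^u-1}\Big)^{-1}\right\}<\frac32 .$$
*If $u/h$ is an integer, then $R_+=R_-$.*

*Proof.* By definition, $R_+/R_-=\min\{\kappa(h),d_0^h/d_0\}\ge1$. Since $q(e^u-1)=(1-q)\theta$,
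$$\frac{d_0}{1-q}=h-\frac{\theta u}{e^u-1},\qquad\frac{d_0^h}{1-q}=h-\frac{\theta\ln_h(e^u)}{e^u-1}.$$
These agree when $u/h$ is an integer. The third bound follows from $\ln_h(e^u)\ge0$ and $\theta\le h$.

Let $u'\in[0,h)$ be $u$ modulo $h$. Then
$$u-\ln_h(e^u)=u'-h\,\frac{e^{u'}-1}{e^h-1}\le(e^u-1)\Big(1-\frac h{e^h-1}\Big).$$
As $d_0\ge(1-q)(h-\theta)$, we obtain the second bound:
$$\frac{d_0^h}{d_0}\le1+\frac{\theta-he^{-h}}{h-\theta}=\frac{h\theta}{h-\theta}.$$
The function $1/\theta-1/h$ increases, since its derivative is $h^{-2}-(2\sinh(h/2))^{-2}>0$. So the first bound increases in $h$ and the second decreases. At $h=5/2$, both are below $1.48$. □

## B ADDITIONAL DETAILS REGARDING THE LOWER BOUND

### B.1 The Potential

Let $\Omega=[k]^m\subset\mathbb R^m$ and $\mathbb N=\{0,1,\dots\}$. For a non-negative vector, $|\cdot|$ denotes the sum of its entries. Let $\mathcal P_D$ be the space of real polynomials in $m$ variables of degree at most $D$, with $\mathcal P_{-1}=\{0\}$.

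For $a:\Omega\to\mathbb N$, let $I(a)$ be the ideal of polynomials that vanish to order at least $a(\sigma)$ at each $\sigma$. Put $I_D(a)=I(a)\cap\mathcal P_D$. By the Chinese remainder theorem, $I(a)$ has codimension
$$\operatorname{len}(a)=\sum_\sigma\#\{t\in\mathbb N^m:|t|<a(\sigma)\}.$$
Define
$$e_D(a)=\operatorname{len}(a)-\dim\big(\mathcal P_D/I_D(a)\big)\ge0,\qquad W(a)=\sum_{D\ge0}e_D(a),$$
$$X(a)=W(a)-\sum_\sigma\ \sum_{t:\,|t|<a(\sigma)}|t| .$$

We will use the following basis. Let $\chi(x)=(x-1)\cdots(x-k)$ and
$$f_{t,j}=\prod_{i=1}^m\chi(x_i)^{t_i}x_i^{j_i},\qquad t\in\mathbb N^m,\quad j\in\{0,\dots,k-1\}^m .$$
The $i$th factor is monic of degree $kt_i+j_i$. So the $f_{t,j}$ of degree $k|t|+|j|\le D$ form a basis of $\mathcal P_D$. If $s=\max a$, then $f_{t,j}\in I(a)$ whenever $|t|\ge s$. Hence $e_D(a)=0$ for $D\ge k(s+m)$. In particular, $W(a)$ is finite and $|X(a)|$ is bounded by a polynomial in $s$.

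Fix $\lambda>0$ and put $r=e^{-\lambda}$. For $\mu:\Omega\to[0,\infty)$ and $y>0$, define
$$a_{\mu,y}(\sigma)=\#\{s\in\mathbb N:\mu(\sigma)r^s>y\},\qquad\Phi(\mu)=(1-r)^m\int_0^\infty X(a_{\mu,y})\,dy .$$
Note that
$$|t|<a_{\mu,y}(\sigma)\iff y<\mu(\sigma)r^{|t|},\qquad\text{so}\qquad(1-r)^m\int_0^\infty\operatorname{len}(a_{\mu,y})\,dy=|\mu| .\tag{4}$$

**Lemma B.1.** *The function $\Phi$ is homogeneous of degree one, bounded on probability vectors, and zero on point masses. The uniform distribution $\mu_0$ satisfies*
$$\Phi(\mu_0)\ge m(k-1)\frac{1+r}{2(1-r)} .$$

*Proof.* Homogeneity follows by rescaling $y$. If $|\mu|=1$, then $a_{\mu,y}=0$ for $y\ge1$, and $a_{\mu,y}\le1+\ln(1/y)/\lambda$ otherwise. This gives boundedness. If $a$ equals $s$ at one point and zero elsewhere, Taylor expansion at that point gives $e_D(a)=\#\{t:D<|t|<s\}$. Thus $X(a)=0$.

Now let $a\equiv s$. Exactly $\operatorname{len}(a)$ of the $f_{t,j}$ have $|t|<s$. Those among them of degree at most $D$ span $\mathcal P_D/I_D(a)$. So $e_D(a)$ is at least the number of them with degree above $D$. Summing over $D$ gives $W(a)\ge\sum_{|t|<s}\sum_j(k|t|+|j|)$. The average of $|j|$ is $m(k-1)/2$, so
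$$X(a)\ge k^m(k-1)\sum_{|t|<s}\Big(|t|+\frac m2\Big).$$
Integrating with (4),
$$\Phi(\mu_0)\ge(k-1)(1-r)^m\sum_{t\in\mathbb N^m}r^{|t|}\Big(|t|+\frac m2\Big)=m(k-1)\Big(\frac r{1-r}+\frac12\Big).\qquad\square$$

The next lemma is the main step.

**Lemma B.2.** *Let $\ell$ be a non-constant affine function. Let $\beta,\gamma:\Omega\to[0,\infty)$ be supported on $\{\ell=0\}$ and $\{\ell\ne0\}$, respectively. Then*
$$\Gamma(\beta,\gamma):=\Phi(\beta+\gamma)-\Phi(r\beta+\gamma)-|\gamma|$$
*does not increase when $\gamma$ increases pointwise.*

*Proof.* Let $b,c:\Omega\to\mathbb N$ be supported on and off the hyperplane, respectively, and put $b'=\max\{b-1,0\}$. Restrict the polynomials in $I_D(b+c)$ to the hyperplane. A polynomial restricts to zero exactly when $\ell$ divides it. Division by $\ell$ lowers the order of vanishing by one on the hyperplane and preserves it elsewhere. So the kernel of the restriction is $\ell\cdot I_{D-1}(b'+c)$, and its image has dimension
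$$\dim I_D(b+c)-\dim I_{D-1}(b'+c).$$
Increasing $c$ shrinks $I_D(b+c)$ and hence its image. This difference is therefore non-increasing in $c$.

The difference equals $e_D(b+c)-e_{D-1}(b'+c)$ plus terms that do not depend on $c$, because $\operatorname{len}(c)$ cancels. So $e_D(b+c)-e_{D-1}(b'+c)$ is non-increasing in $c$ as well. Sum this over $D\ge0$, using $e_{-1}(b'+c)=\operatorname{len}(b')+\operatorname{len}(c)$. We find that
$$W(b+c)-W(b'+c)-\operatorname{len}(c)$$
is non-increasing in $c$. Replacing $W$ by $X$ changes this expression by a function of $b$ alone.

Now take $b=a_{\beta,y}$ and $c=a_{\gamma,y}$. Then $b'=a_{r\beta,y}$, and $c$ increases with $\gamma$. Integrating over $y$ and using (4) proves the lemma. □

**Lemma B.3.** *Let $\beta$ and $\gamma$ be as in Lemma B.2.*

1. *If a random variable $\Lambda$ takes finitely many values in $r^{\mathbb Z}$ and $\mathrm E[\Lambda]=1$, then*
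$$\mathrm E[\Phi(\Lambda\beta+\gamma)]\ge\Phi(\beta+\gamma)+|\gamma|\,\mathrm E[\ln\Lambda]/\lambda .$$
2. *$\Phi(\beta+\gamma)\le|\gamma|+\Phi(r\beta+\gamma)+\Phi((1-r)\beta)$.*

*Proof.* Let $F(z)=\Phi(z\beta+\gamma)-|\gamma|\ln(z)/\lambda$. By homogeneity,
$$\frac{F(z)-F(rz)}{z-rz}=\frac{\Gamma(\beta,\gamma/z)}{1-r}.$$
By Lemma B.2, this slope is non-decreasing in $z$. So the linear interpolation of $F$ on $r^{\mathbb Z}$ is convex, and Jensen's inequality gives $\mathrm E[F(\Lambda)]\ge F(1)$. This is part 1. Part 2 is the inequality $\Gamma(\beta,\gamma)\le\Gamma(\beta,0)$. □

**Lemma B.4.** *For every probability vector $\mu$ and every $\hat\sigma\in\Omega$,*
$$\Phi(\mu)\le\frac{m(k-1)}{1-r}\Big[\delta+\big(1-\mu(\hat\sigma)\big)\big(2+\ln\tfrac1\delta\big)\Big].$$

*Proof.* Draw $\sigma\sim\mu$ and consider an auxiliary game. A question "is $\sigma_i=b$?" is answered "yes" with probability $1-r$ if it is true, and never if it is false. By homogeneity and Lemma B.3(2), a question lowers the expected potential of the posterior by at most the probability that it is false. The potential is bounded and vanishes on point masses. So $\Phi(\mu)$ is at most the expected number of false questions of any strategy that almost surely obtains a "yes" for every $i$.

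Let $J=\lceil\ln(1/\delta)/\lambda\rceil\le(1+\ln\frac1\delta)/(1-r)$. For each $i$, ask about $\hat\sigma_i$ up to $J$ times. If no "yes" comes, cycle through all $k$ labels until one does. Cycling costs at most $(k-1)/(1-r)$ false questions in expectation. If $\sigma_i=\hat\sigma_i$, it is needed with probability $r^J\le\delta$. Otherwise the expected cost is at most $J+(k-1)/(1-r)$. Sum over $i$. □

### B.2 Proof of Theorem 3.1

*Proof.* We first give the oracle an extra output, so that its likelihood ratios lie in $r^{\mathbb Z}$. Define a law $Q$ on pairs $(Y,\Lambda)$ as follows. Draw $Y\sim\mathrm{Ber}(q)$. Let $z=e^u$ if $Y=1$ and $z=e^{-h}$ otherwise. Round $z$ at random to one of its two neighbors $\Lambda\in r^{\mathbb Z}$, so that $\mathrm E_Q[\Lambda\mid Y]=z$. Then
$$\mathrm E_Q[\Lambda]=1,\qquad\mathrm E_Q[\ln\Lambda]=-d_0^\lambda .$$
Let $P$ have density $\Lambda$ with respect to $Q$. Under $P$ we have $Y\sim\mathrm{Ber}(p)$. Answer internal pairs from $P$ and crossing pairs from $Q$. The algorithm reads only $Y$, so its behavior is unchanged.

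Let $\mu_t$ be the posterior of $\sigma$ given the algorithm's randomness and the first $t$ extended answers. A query between anchors leaves it unchanged. Any other pair is internal exactly when $\ell(\sigma)=0$, where $\ell=x_i-x_j$ or $\ell=x_i-b$. Split $\mu_t=\beta+\gamma$ accordingly, so that $|\gamma|$ is the conditional probability that the pair is crossing.

The next answer has density $Z=\Lambda|\beta|+|\gamma|$ with respect to $Q$, and $\mu_{t+1}=(\Lambda\beta+\gamma)/Z$. By homogeneity and Lemma B.3(1),
$$\mathrm E[\Phi(\mu_{t+1})\mid\text{past}]=\mathrm E_Q[\Phi(\Lambda\beta+\gamma)]\ge\Phi(\mu_t)-|\gamma|\,d_0^\lambda/\lambda .$$
Sum up to time $\min\{\tau,t\}$ and let $t\to\infty$. Since $\Phi$ is bounded,
$$\frac{d_0^\lambda}\lambda\,\mathrm E[\tau_{\ne}]\ge\Phi(\mu_0)-\mathrm E[\Phi(\mu_\tau)] .$$

Because of the anchors, distinct $\sigma$ give distinct partitions. So the output yields a guess $\hat\sigma$ with $\mathrm E[1-\mu_\tau(\hat\sigma)]\le\delta$. Lemmas B.1 and B.4 now give
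$$\mathrm E[\tau_{\ne}]\ge\Big(1-2\delta\big(3+\ln\tfrac1\delta\big)\Big)m(k-1)\frac{\kappa(\lambda)}{d_0^\lambda}.$$
Take $\lambda=h$, and separately let $\lambda\to0$, where $\kappa(\lambda)\to1$ and $d_0^\lambda\to d_0$. □

### B.3 Proof of Theorem 3.2

Let $\phi(x)=(1-\delta)\ln(x/\delta)-\ln2$. The *unbalanced prior* with parameter $s$ is uniform over labelings with $s$ free items in each of the clusters $2,\dots,k$. The other $m'=m-(k-1)s\ge1$ free items lie in cluster $1$.

**Lemma B.5.** *Every $\delta$-PAC algorithm satisfies:*

1. *$2d_1\mathrm E[\tau_=]+\frac{2d_0}{k-1}\mathrm E[\tau_{\ne}]\ge m\,\phi(m)$ under the uniform prior;*
2. *$2d_1\mathrm E[\tau_=]+\frac{d_0}{k-1}\mathrm E[\tau_{\ne}]\ge m'\phi(s+1)$ under the unbalanced prior;*
3. *$2d_1\mathrm E[\tau_=]\ge n\,\phi(1)$ under either prior.*

*Parts 1 and 2 use correctness only on the instances $\sigma\in\Omega$.*

*Proof.* We may assume $\mathrm E[\tau]<\infty$. Let $\sigma'$ be $\sigma$ with item $i$ moved to cluster $b$. By Wald's identity, as in Kaufmann et al. (2016), the divergence between the laws of the transcript under $\sigma$ and under $\sigma'$ is
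$$d_1\mathrm E_\sigma[\text{internal queries at }i]+d_0\mathrm E_\sigma[\text{queries between }i\text{ and cluster }b].\tag{5}$$

(1) Draw $\sigma$ from the prior, a uniform free item $i$, and a uniform $b\ne\sigma_i$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(\sigma,i,b,\text{transcript})$ when the algorithm runs on $\sigma$ and on $\sigma'$, respectively. The event that the output is $\sigma$ has $\mathbb P$-probability at least $1-\delta$.

Under $\mathbb Q$, given $\sigma'$ and the transcript, $\sigma$ is uniform over $m(k-1)$ wrong answers. So the same event has $\mathbb Q$-probability at most $\delta/m$. Data processing and the inequality $d(x,y)\ge x\ln(1/y)-\ln2$ give $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\phi(m)$. This divergence is the average of (5), and each query is counted for at most two choices of $(i,b)$.

(2) Repeat the argument with $i$ uniform among the free items of cluster $1$. Now $\sigma'$ determines $b$, and $i$ is uniform among the $s+1$ free items that $\sigma'$ places in cluster $b$. The $\mathbb Q$-probability is therefore at most $\delta/(s+1)$. Each crossing query is counted at most once, since at most one of its items is in cluster $1$.

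(3) Fix $\sigma$ and move any item $i$ into a new singleton cluster. Only the first term of (5) remains, and data processing shows that it is at least $\phi(1)$. Sum over $i$. □

*Proof of Theorem 3.2.* By (3), $m\sim n$. Put $\psi=d_0/((k-1)d_1)$. Passing to subsequences, we may assume that $\psi$ either tends to zero or is bounded away from zero.

Suppose $\psi\to0$. Then $w=1/(2d_1)$ eventually. Under the uniform prior, Lemma B.5(1) gives
$$\mathrm E[\tau_=]+\psi\,\mathrm E[\tau_{\ne}]\ge(1-o(1))\frac{nL}{2d_1}.$$
Adding $1-\psi$ times the bound of Theorem 3.1 gives the claim.

Suppose $\psi$ is bounded away from zero. Then $(k-1)/d_0=O(w)$, so $(k-1)R_-=O((1+h)w)=o(w\ln n)$. The first term of $N(R_-)$ is thus negligible. Also $k=O(d_0/d_1)=o(\ln n)$ by Lemma A.1(2). Use the unbalanced prior with $s=\lfloor n/\ln^2n\rfloor$, for which $m'\sim n$ and $\phi(s+1)\sim L$. Multiply Lemma B.5(2) by $w$ and Lemma B.5(3) by $\frac1{2d_1}-w\ge0$, and add. Since $wd_0/(k-1)\le1$,
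$$\mathrm E[\tau]\ge(1-o(1))\,n\Big[wL+\Big(\frac1{2d_1}-w\Big)\ln\frac1\delta\Big]=(1-o(1))N(R_-).$$

If $d_0\le2(k-1)d_1$, then part 3 has weight zero. The whole proof then uses only the instances $\sigma\in\Omega$, which gives the second assertion. □

## C ADDITIONAL DETAILS REGARDING THE ALGORITHM

### C.1 Calibration

Put $\eta=n^{-1/4}/4$. Call $(\tilde p,\tilde q)$ *accurate* if $\tilde q\in[q,q+\eta\Delta]$ and $\tilde p\in[p-\eta\Delta,p]$.

**Lemma C.1.** *With probability at least $1-\delta'$,* `Calibrate` *stops with an accurate output. If $k\le n/2$, then with probability at least $1-\delta'-\alpha$ it does so within*
$$\frac{C_\epsilon}H\Big(n+\sqrt n\ln\frac1{\delta'}+\sqrt n\ln\ln\frac{16}H\Big)$$
*queries.*

*Proof.* Imagine that all rounds are performed. The function $\sqrt{H(\cdot,\cdot)}$ is a metric whose balls are intervals. By Chernoff's bound and $d\ge H$, each estimate in round $j$ is farther than $\omega_j$ from its mean with probability at most $2e^{-nt\omega_j^2}=\delta'/(4j^2)$. With probability at least $1-\delta'$, this never happens. Call that event $V$.

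*Accuracy.* Suppose $V$ holds and round $j$ stops. The two balls are disjoint and ordered, so $e_1$ is internal, $e_0$ is crossing, and $q\le\tilde q<\tilde p\le p$. The triangle inequality gives $\sqrt H\ge24n^{1/4}\omega_j$ and $\sqrt{H(p,\tilde p)}\le2\omega_j$. By Lemma A.1(1), $p-\tilde p\le4\sqrt v\,\omega_j$ and $\Delta\ge\sqrt{vH/2}$. Thus $p-\tilde p\le\eta\Delta$, and likewise $\tilde q-q\le\eta\Delta$.

*Cost.* Round $j$ makes $O(n2^j)$ queries. Its list always contains a crossing pair. If $k\le n/2$, a random pair is internal with probability at least $(n/k-1)/(n-1)\ge1/n$. The list then contains an internal pair with probability at least $1-1/e$. For $k>n/2$ this probability is still positive and the same in every round.

Consider stage $s$ of the selection of $e_1$, and fix an internal entry. By Chernoff's bound, a given crossing entry gets at least as many ones with probability at most $(1-H/2)^{2st}\le e^{-stH}$. All internal entries can be lost only if at least half of the entries are crossing and do so. By Markov's inequality, this has probability at most $2e^{-stH}$. When $tH\ge3$, these probabilities sum to less than $1/8$. The same argument applies to $e_0$.

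Let $j_0$ be the first round from which both $2^jH\ge3$ and $\sqrt H\ge28n^{1/4}\omega_j$ always hold. Solving these inequalities gives
$$n2^{j_0}\le\frac CH\Big(n+\sqrt n\ln\frac1{\delta'}+\sqrt n\ln\ln\frac{16}H\Big).$$
Each round $j\ge j_0$ independently selects an internal $e_1$ and a crossing $e_0$ with probability bounded away from zero. If $k\le n/2$, this probability is at least $1/4$. On $V$, any such round stops. Hence calibration stops almost surely on $V$. For $k\le n/2$, a further $C\ln(1/\alpha)$ rounds after $j_0$ suffice, except with probability $\alpha$. □

### C.2 Tests and Searches

In this subsection the calibration is assumed accurate.

For a crossing pair, $e^{\text{score}}$ is a supermartingale and the score has drift at most $-\tilde d_0$. For an internal pair, $e^{-\text{score}}$ is a supermartingale and the drift is at least $\tilde d_1$. The maximal inequality and Wald's identity give the following standard facts.

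- A crossing pair ever reaches $A_1$ with probability at most $e^{-A_1}$. It reaches $-A_0$ in expected time at most $(A_0+\tilde h)/\tilde d_0$.
- An internal pair ever reaches $-A_0$ with probability at most $e^{-A_0}$. It reaches $A_1$ in expected time at most $(A_1+\tilde u)/\tilde d_1$.

**Lemma C.2.** *Suppose the $K\ge1$ representatives lie in distinct clusters. Then* `Search`$(i;\zeta)$ *returns a wrong representative with probability at most $\zeta/K^2$.*

*If the cluster of $i$ is represented, it returns "new" with probability at most $\alpha/n$, and its expected cost is at most*
$$(K-1)\tilde R_++\frac{\ln(K^3/\zeta)+\tilde u}{\tilde d_1}.$$
*Otherwise its expected cost is at most $K(B+\tilde h)/\tilde d_0$.*

*Proof.* Everything follows from the facts above except one claim: when the correct representative $a$ is present, each other representative $b$ is queried at most $\tilde R_+$ times in expectation.

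Draw infinite answer sequences for $a$ and $b$ in advance. Let $M$ be the minimum of the score sequence of $a$, which is attained almost surely. Let $\nu$ be the first time the score of $b$ is below $M$, if $b$ has priority over $a$, or at most $M$ otherwise. Then $b$ is queried at most $\nu$ times.

If $a$ and $b$ are the only representatives and the rule is never stopped, then $b$ is queried exactly $\nu$ times. Indeed, $a$ is then queried infinitely often, so at some point it is queried while its score is $M$. Lowering the answers of $a$ or raising those of $b$ can only increase $\nu$. It therefore suffices to treat this two-representative process with true parameters $(\tilde p,\tilde q)$. We drop the tildes.

By symmetry, fix the priority and let the correct representative be uniformly random. The posterior $(x,y)$ is then proportional to the exponentials of the scores. Define
$$U(x,y)=\min\{x,y\}\big(2\kappa(h)+|\ln(x/y)|\big).$$
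Suppose $x\ge y$ and the first representative is queried, giving likelihood ratio $z\in\{e^u,e^{-h}\}$. We claim that
$$U(xz,y)\le y\big(2\kappa(h)+\ln(xz/y)\big).$$
This is an equality if $xz\ge y$. Otherwise $xz=ye^{-s}$ with $0<s\le h$. The claim then reads $e^{-s}(2\kappa(h)+s)\le2\kappa(h)-s$, which is equivalent to $\kappa(s)\le\kappa(h)$.

By homogeneity, the expected next value of $U$ equals $\mathrm E[U(xz,y)]$ computed under a $\mathrm{Ber}(q)$ answer. By the claim, this is at most $U(x,y)-yd_0$. Here $y$ is the conditional probability that the query is crossing. Since $U\ge0$, summing over time gives $d_0\mathrm E[\nu]\le U(\frac12,\frac12)=\kappa(h)$. □

## D ADDITIONAL DETAILS REGARDING THE ANALYSIS

### D.1 A Single Run

**Lemma D.1.** *A run with $\delta'\le\alpha$ returns a wrong partition with probability at most $2\delta'$. There is an event $G$ of probability at least $1-g^{-2}$ on which it stops. If $k\le n/2$, its cost $\tau'$ satisfies both bounds of Theorem 5.2, with $\mathrm E[\tau'\mathbf 1_G]$ in place of $\mathrm E[\tau]$ and $\delta'$ in place of $\delta$.*

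*Proof.* Condition on an accurate calibration. By Lemma A.1(2) and (4),
$$\frac{1+\tilde u}{\tilde d_1}\asymp\frac{1+\tilde h}{\tilde d_0}\asymp\tilde R_+\asymp\frac1H,\qquad\text{and hence}\qquad\frac{\ln(k^3/\alpha)+\tilde u}{\tilde d_1}\le\epsilon(k-1)\tilde R_++\frac{C_\epsilon}H.\tag{6}$$
Write $\mathcal E'$ for any term of size at most $C_\epsilon(n+k^2\ln(n/\delta'))/H$.

*Step 2.* Call a sort *regular* if its representatives are exactly the first items processed from each cluster. We count queries and errors only up to and including the first irregular decision, so Lemma C.2 applies throughout.

Step 2 is irregular with probability at most $\alpha+\alpha\sum_KK^{-2}\le3\alpha$. The expected number of misplaced items is at most $\alpha n$. At most $k$ items find their cluster unrepresented. By (6), the expected cost is at most
$$(1+\epsilon)n(k-1)\tilde R_++\mathcal E'.\tag{7}$$
Later costs are counted only on the event that Step 2 is regular, where $\hat k=k$.

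*Step 3(a).* An attempt on an item is repeated only if `Search` returns a wrong representative or a crossing pair is accepted. This has probability at most $2\alpha$. So each item needs at most $1/(1-2\alpha)$ attempts in expectation.

If the item's cluster is represented, a wrong decision requires an internal pair to reach $-B$. This has probability at most $2\alpha/n$ per attempt. Otherwise, a wrong decision has probability at most $\alpha/K^2$ per attempt. The candidate is therefore wrong with probability at most $4\alpha/(1-2\alpha)\le5\alpha$.

An attempt consists of one search, at most $K-1$ tests on crossing pairs, and at most one test on an internal pair. By Lemma C.2 and (6), the expected cost is at most
$$(1+C\epsilon)\,n(k-1)\,\frac{B+\tilde h+\kappa(\tilde h)}{\tilde d_0}+\mathcal E'.\tag{8}$$

*Step 3(b).* There are at most $n(g-1)/2$ block tests. Their expected cost is at most $nB/(2\tilde d_1)+\mathcal E'$. A block meeting two clusters has at least $g-1$ crossing pairs, so it passes with probability at most $e^{-B}$. Thus some such block passes with probability at most $\alpha$.

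A block inside one cluster fails with probability at most $g^2\alpha/2$. Every other block contains an item misplaced in Step 2. The expected size of $S$ is therefore at most
$$\frac ng+kg+\frac{g^2\alpha n}2+g\alpha n\le\frac{2n}g+kg .$$
The second sort makes a mistake with probability at most $2\alpha$. Since $\ln(k^3n/\alpha)\le4B$, each item whose cluster is represented costs at most $(k-1)\tilde R_++(4B+\tilde u)/\tilde d_1$. So the candidate is wrong with probability at most $3\alpha$, and the expected cost of this step is at most
$$(1+C\epsilon)\frac{nB}{2\tilde d_1}+2\epsilon\,n(k-1)\tilde R_++\mathcal E'.\tag{9}$$

*Step 4.* A wrong candidate has one of three defects: a block meeting two clusters, a delegate outside the cluster of its head, or two heads in the same cluster. Fix one defect. All the tests associated with it end with probability at most $e^{-A}=\delta'$. For a block, this uses its $g-1$ or more independent tests on crossing pairs. Together with Lemma C.1, this proves the first assertion.

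For a correct candidate, the three families contain at most $n(g-1)/2$, $n/g+kg$ and $k^2$ tests. All end almost surely, at expected cost at most
$$(1+2\epsilon)\frac{n\ln(1/\delta')}{2\tilde d_1}+\mathcal E'.\tag{10}$$

*Total.* Let $G$ be the event that calibration is accurate, meets its cost bound when $k\le n/2$, Step 2 is regular, and Step 3 makes none of the mistakes above. It fails with probability at most $2\alpha+3\alpha+5\alpha\le g^{-2}$. On $G$, Step 3 takes the branch that attains $\tilde w=\min\{1/(2\tilde d_1),(k-1)/\tilde d_0\}$.

Add the calibration cost, (7), the relevant one of (8) and (9), and (10). Bound (a) follows from (6) and $\tilde w\le C/H$.

For bound (b), we may assume that $n$ exceeds a constant depending on $\epsilon$, since otherwise (b) follows from (a). Then $\eta e^{u+h}\le n^{-1/6}\le\epsilon$ and $B+\tilde h+\kappa(\tilde h)\le(1+C\epsilon)\ln n$. By Lemma A.1(4), each of $\tilde R_+$, $\tilde w$ and $1/\tilde d_1$ is at most $1+C\epsilon$ times its true value. This gives (b). □

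### D.2 Proofs of Theorems 5.1 and 5.2

*Proof.* Some run returns a wrong partition with probability at most $\sum_j2\delta_j\le\delta$. The runs are independent, each gets infinitely many time steps, and each stops with probability at least $1-g^{-2}$. So the algorithm stops almost surely. This proves Theorem 5.1.

Let $T_j$ be either bound of Lemma D.1 for run $j$. It is affine in $\ln(1/\delta_j)$ with non-negative coefficients, so $T_j\le jT_1$. The $i$th query of run $j$ occurs by time $ig^j/(g-1)$. Considering the first run whose event $G$ holds, and using independence,
$$\mathrm E[\tau]\le\sum_{j\ge1}g^{-2(j-1)}\frac{g^j}{g-1}\,jT_1=\Big(\frac g{g-1}\Big)^3T_1 .$$
Finally, $\ln(1/\delta_1)=\ln(1/\delta)+\ln(2/\alpha)$, and the second summand contributes at most $C_\epsilon\mathcal E$. This proves Theorem 5.2. □

### D.3 Proof of Theorem 5.3

*Proof.* The lower bound is Theorem 3.2. For the upper bound, write $N=N(R_+)$. We have $N\ge n(k-1)R_+$ and $N\ge nwL$. So Lemma A.1(2) gives
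$$HN\ge c\,nk\qquad\text{and}\qquad HN\ge\frac{c\,nL}{1+u+h}.$$
By (3), the second inequality shows that $nL/\ln n=o(HN)$. Hence $n+\sqrt nL+\sqrt n\ln\ln(16/H)=o(HN)$. The two inequalities also give
$$\frac{k^2L}{HN}=O\Big(\frac kn\min\{L,k\ln n\}\Big)=o(1).$$
Thus $\mathcal E=o(N)$. By Theorem 5.2(b), $\limsup T^*/N\le1+C\epsilon$ for every $\epsilon$, which proves the upper bound.

Lemma A.2 gives the factor $3/2$. It also gives $R_+/R_-\to1$ in Cases 1–3. In Case 1 we have $h\to0$, so $R_+\sim1/d_0$. By Lemma A.1(3), $w=1/(2d_1)$ eventually, which gives the displayed formula. In Case 4,
$$\frac{(k-1)R_+}{wL}=\frac{\max\{2(k-1)d_1R_+,\ \kappa(h)\}}L\le C\,\frac{k(1+u)+h}L\to0 .$$
So the only term in which $N(R_+)$ and $N(R_-)$ differ is negligible. □
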